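# A Square-Root Law for Solving Markov Decision Processes under Arbitrarily Timed Bounded-Expansion Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent that offloads the Bellman backups of a discounted Markov decision process (MDP) may receive corrupted results. In the contraction-expansion model, an attacked backup can multiply the current error by a factor up to $Q$. Existing guarantees in this model need attacks that occur at random times, and rarely enough that the iteration contracts on average. We let the adversary inspect every request and choose which of $n$ backups to attack. The server returns the full state-action table, and the agent knows $Q$ and has reliable memory and arithmetic, but no backup is trusted. We prove that $O(\sqrt{Nn})$ clean backups, placed anywhere, suffice to find an $\epsilon$-optimal policy with probability $1-\delta$. Here $q$ is the discount factor, values are normalized to $[-1,1]$, and $N=O\big((1-q)^{-1}\log\frac{2nQ}{(1-q)\epsilon\delta}\big)$ does not depend on the size of the MDP. One method uses polynomially many arithmetic operations and requires exact clean backups. A second tolerates polynomially small rounding errors and takes time exponential in $n$. Conversely, if $q\ge 1/2$, $Q\ge 1+100(1-q)$, and $n$ is large, no method can guarantee accuracy $n^{-2}$ with probability above $9/10$ from $\lfloor\sqrt n/2\rfloor$ clean backups. At this accuracy, and for fixed $q$ and $Q$ in this range, the required number of clean backups is therefore $\sqrt n$ up to a factor $O(\sqrt{\log n})$.**

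***Index Terms*— Markov Decision Process; Adversarial Computation; Contraction-expansion Mapping; Query Complexity.**

## I. Introduction and Related Work

Value iteration and policy iteration converge because each Bellman backup shrinks an error by the discount factor $q$. When backups are delegated to edge servers, this contraction can no longer be taken for granted. Yekkehkhany, Feng, and Lavaei [1] proposed a model in which each policy evaluation backup is independently correct with probability $p$, and otherwise may expand the error by a factor up to $Q\ge1$. They showed that modified policy iteration, with trusted improvement steps and sufficiently long evaluation steps, returns a near-optimal policy if

$$p\log q+(1-p)\log Q<0. \tag{1}$$

Value iteration under the same probabilistic model is studied in [2].

These results leave open how much of the computation has to be honest. For fixed $Q>1$, condition (1) forces $p\to1$ as $q\to1$. Moreover, an adversary that controls a server can read a request before deciding whether to attack it. Repetition offers little protection against such an adversary, because it can give all of its correct answers to requests that no longer matter.

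Several other lines of work address unreliable computation. Fixed-point iterations can be protected against random hardware faults by rejecting large updates [3]. Robust reinforcement learning treats corruption of a small fraction of the data [4]. Coded computing protects a single distributed computation against a bounded number of malicious workers [5], and list decoding tolerates more of them if the coordinator performs some error-free evaluations itself [6]. Interactive coding [7] and learning from untrusted data [8] handle large corruption levels by returning a list of candidates. Recent work also considers adversarial majorities when workers respond to incentives [9] or execute a task graph under supervision [10]. To our knowledge, no earlier result solves an MDP from a vanishing fraction of clean backups with adversarial timing, or determines how small that fraction can be.

We keep the expansion bound of [1] and remove condition (1), the random timing, and the trusted improvement step. The agent receives state-action tables and maximizes over actions itself. We show that the critical number of clean backups among $n$ is about $\sqrt n$.

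- **Sufficiency.** Let $N$ be the effective horizon $1/(1-q)$ times a logarithmic factor. With exact clean backups, $4\sqrt{Nn}$ of them suffice for a method with polynomial arithmetic cost (Theorem 1). With small rounding errors, $17\sqrt{Nn}$ suffice for an exponential-time method (Theorem 2). In particular, every clean fraction $p>0$ and every finite $Q$ can be tolerated (Corollary 1).
- **Necessity.** For $q\ge1/2$, $Q\ge1+100(1-q)$, and accuracy $n^{-2}$, order $\sqrt n$ clean backups are necessary, even with exact arithmetic and unlimited computation (Theorem 3).

The lower bound is caused by expansion. If $Q=1$, ordinary value iteration reduces its error by the factor $q^m$ with $m$ exact clean backups, however many attacks occur.

Our constructions borrow several known ideas: checking a linear computation on combined inputs [11], placing messages at separated amplitudes [12], indexing experts by subsets of past rounds [13], and counting informative rounds with a determinant [14].

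Section II fixes notation. Section III defines the attack and proves the three theorems. Section IV evaluates the bounds on an example, and Section V lists open problems.

## II. Problem Statement and Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $P(s'|s,a)$, expected rewards $r(s,a)$, and discount factor $q\in(0,1)$. We scale the rewards so that $|r(s,a)|\le1-q$. All value functions then lie in the cube $\mathcal C=[-1,1]^{\mathcal S}$. Norms without a subscript are infinity norms.

The *backup* of $V\in\mathbb R^{\mathcal S}$ is the table

$$F(V)(s,a)=r(s,a)+q\sum_{s'}P(s'|s,a)V(s'). \tag{2}$$

The map $F$ is affine and $q$-Lipschitz, and $\|F(V)\|\le1$ on $\mathcal C$. For a table $Y$, write $(\max Y)(s)=\max_aY(s,a)$. The Bellman operator $\mathcal TV=\max F(V)$ is a $q$-contraction whose fixed point is the optimal value function $V^*$ [15]. A deterministic policy $\mu$ is *$\epsilon$-optimal* if $\|V^\mu-V^*\|\le\epsilon$.

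The residual $\operatorname{res}(V)=\|\mathcal TV-V\|$ is 2-Lipschitz, is at most 2 on $\mathcal C$, and satisfies

$$\|V-V^*\|\le\frac{\operatorname{res}(V)}{1-q},\qquad \operatorname{res}(\mathcal TV)\le q\operatorname{res}(V). \tag{3}$$

If $\|Y-F(V^*)\|\le\xi$ and $\mu$ is greedy for $Y$, then $F(V^*)(s,\mu(s))\ge V^*(s)-2\xi$ for every $s$. Hence

$$\|V^\mu-V^*\|\le\frac{2\xi}{1-q}. \tag{4}$$

We use one basic operation. Given finitely many pairs $(w_i,Z_i)$, with $w_i\in\mathcal C$ and $Z_i$ a table, $\operatorname{Step}$ selects an index minimizing $\|\max Z_i-w_i\|$. It returns $\max Z_i$ with its entries clipped to $[-1,1]$.

*Lemma 1:* If $\|Z_i-F(w_i)\|\le\tau$ for all $i$, then the output $v$ of $\operatorname{Step}$ satisfies

$$\operatorname{res}(v)\le q\min_i\operatorname{res}(w_i)+4\tau. \tag{5}$$

*Proof:* Each score $\|\max Z_i-w_i\|$ is within $\tau$ of $\operatorname{res}(w_i)$. The selected vector $w$ therefore has residual at most $\min_i\operatorname{res}(w_i)+2\tau$. Since $\mathcal Tw\in\mathcal C$, we have $\|v-\mathcal Tw\|\le\tau$. The claim follows from (3) and the Lipschitz bound. ■

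## III. Adversarial Attack Model and Analysis for Offloaded Bellman Backups

The agent knows $\mathcal S$, $\mathcal A$, $q$, and an expansion bound $Q\ge1$. Its memory and arithmetic are reliable, and its only access to $r$ and $P$ is through $n$ calls to a server.

At call $t$, the agent sends $x_t\in\mathbb R^{\mathcal S}$. The adversary knows the MDP, the agent's method, $x_t$, and all of the agent's past random choices. It decides whether the call is *clean* or *attacked*, and returns any table $Y_t$ satisfying

$$\text{clean:}\quad \|Y_t-F(x_t)\|\le\eta, \tag{6}$$

$$\text{attacked:}\quad \|Y_t-F(V^*)\|\le Q\|x_t-V^*\|+\eta. \tag{7}$$

Here $\eta\ge0$ accounts for rounding. Clean answers also satisfy (7), because $q<Q$. The agent is told neither which calls are clean nor their total number $m$.

With one action and $\eta=0$, this model includes the attacked policy evaluation step of [1]. With several actions, (2) is the table needed for policy improvement, so that computation is attacked as well.

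Given $\epsilon,\delta\in(0,1)$, set

$$\xi=\frac{(1-q)\epsilon\delta}{100\,nQ},\qquad N=\left\lceil\frac{6\ln(1/\xi)}{1-q}\right\rceil,\qquad \ell=\sqrt{Nn}. \tag{8}$$

Theorems 1 and 2 are vacuous if $N>n$, so in their proofs we assume $28\le N\le\ell\le n$. Since $q^N\le\xi^6$, applying (5) successively $N$ times with $\tau=\xi^6$, starting from a residual of at most 2, gives a vector $v$ with

$$\|v-V^*\|\le\frac{2q^N+4\xi^6/(1-q)}{1-q}\le\xi^4. \tag{9}$$

The agent faces two tasks. It must generate an accurate vector, and it must settle near that vector without any trusted test. We begin with the second task, which both methods solve in the same way.

### A. Selecting among candidates

The agent keeps a growing *pool* of vectors in $\mathcal C$. The pool initially contains only $w_0=0$, and at most one vector is appended after each call. Two pool elements are *adjacent* if their distance is at most $\xi^2$. Each element is *live* until it is *refuted*. One element, initially $w_0$, is the *anchor*. The following rules apply.

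- **Query:** Every $x_t$ lies within $2\xi^4$ of the current anchor.
- **Refutation:** If $\|\max Y_t-x_t\|>\xi^3$, the current anchor is refuted.
- **Replacement:** Before each call, a refuted anchor is replaced by a live element, if one exists. The replacement is taken from the old anchor's connected component whenever that component contains a live element. Components are formed from all pool elements, including refuted ones.
- **Output:** The agent returns a policy that is greedy for $Y_n$.

*Lemma 2:* Let $\eta\le\xi^4$, and let $D$ be the final size of the pool. Suppose that at least $D$ clean calls are made while the pool contains a vector $v$ with $\|v-V^*\|\le3\xi^4$. Then the output is $\epsilon$-optimal.

*Proof:* Whenever $v$ is the anchor, $\|x_t-V^*\|\le5\xi^4$. By (7),

$$\|\max Y_t-x_t\|\le5(Q+1)\xi^4+\eta\le\xi^3 .$$

Thus $v$ is never refuted, and every call after its arrival has a live anchor. At most $D-1$ of these calls refute their anchor, so some clean call does not.

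At that call, $\operatorname{res}(x_t)\le2\xi^3$. By (3), the distance from the anchor to $v$ is at most $2\xi^3/(1-q)+5\xi^4\le\xi^2$. The anchor is therefore in the component of $v$. This component always contains the live element $v$, so all later anchors stay in it.

The pool has at most $n+1$ elements, which gives $\|x_n-V^*\|\le n\xi^2+5\xi^4\le2n\xi^2$. Whether or not the last call is clean, (7) yields

$$\|Y_n-F(V^*)\|\le2Qn\xi^2+\eta\le\xi .$$

Now apply (4). ■

It remains to carry out value iteration using only small perturbations of the anchor, while keeping the pool small.

### B. Exact clean backups

The first method writes each new iterate into all subsequent queries, at a much finer scale than the previous iterate. Subtracting two clean answers then reveals the backup of the iterate written just after the earlier one, whatever happened between them.

A *period* is a maximal run of calls with the same anchor. The first query of each period is the anchor itself. Let $\sigma_0=1$. After call $t$, the agent performs the following steps.

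- **Decoding:** For each earlier call $u$ of the current period, compute
$$Z_{u,t}=Y_u+\frac{Y_t-Y_u}{\sigma_u}.$$
Call $u$ *plausible* if $\|Z_{u,t}\|\le2$. Let the *proposal* $v_t$ be the output of $\operatorname{Step}$ on the pairs $(v_u,Z_{u,t})$ with $u$ plausible. Set $v_t=0$ if there are none.
- **Admission:** Every proposal is initially *unspent*. If at least $\lceil\ell\rceil$ unspent proposals, from any periods and including $v_t$, lie within $2\xi^4$ of $v_t$, mark them spent and append $v_t$ to the pool.
- **Encoding:** Draw $j_t$ uniformly from $\{1,\dots,\lceil2n/\delta\rceil\}$ and put $\sigma_t=\sigma_{t-1}\xi^{7j_t}$. If the period continues, set
$$x_{t+1}=(1-\sigma_t)x_t+\sigma_tv_t.$$

All queries lie in $\mathcal C$. Their distance from the anchor is at most $2\sum_{t\ge1}\sigma_t\le4\xi^7$, so the query rule is respected.

*Theorem 1:* Let $\eta=0$. For every MDP and every adversary obeying (6) and (7), the method above satisfies

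$$\mathbb P\big\{m\ge4\sqrt{Nn}\ \text{ and the output is not }\epsilon\text{-optimal}\big\}\le\delta. \tag{10}$$

The agent performs $O\big(n^2|\mathcal S||\mathcal A|+n\log(n/\delta)\big)$ exact arithmetic operations.

*Proof:* Let $e_u=Y_u-F(x_u)$. This error is fixed before $j_u$ is drawn. Since $8\xi^{-7}<\xi^{-14}$, at most two values of $j_u$ place $\|e_u\|/\sigma_u$ in the interval $(\xi^7,8)$. By a union bound, with probability at least $1-\delta$ every call $u$ satisfies

$$\|e_u\|\le\xi^7\sigma_u\qquad\text{or}\qquad\|e_u\|\ge8\sigma_u. \tag{11}$$

Assume this event, and assume $m\ge4\ell$.

Let $t$ be clean, and let $u<t$ belong to the same period. We have $\|x_t-x_{u+1}\|\le2\sum_{j>u}\sigma_j\le4\xi^7\sigma_u$. Since $F$ is affine,

$$Y_t=F(x_u)+\sigma_u\big(F(v_u)-F(x_u)\big)+R,\qquad\|R\|\le4\xi^7\sigma_u .$$

Consequently,

$$Z_{u,t}=F(v_u)+\frac{R}{\sigma_u}-(1-\sigma_u)\frac{e_u}{\sigma_u}. \tag{12}$$

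In the first case of (11), $\|Z_{u,t}-F(v_u)\|\le5\xi^7\le\xi^6$, and $u$ is plausible. In the second case, $\|Z_{u,t}\|\ge8(1-\sigma_u)-1-4\xi^7>2$, and $u$ is not plausible.

At a clean call, therefore, every table passed to $\operatorname{Step}$ is accurate to $\xi^6$, and every earlier clean call of the period is plausible. For consecutive clean calls $u<t$ of one period, Lemma 1 gives

$$\operatorname{res}(v_t)\le q\operatorname{res}(v_u)+4\xi^6 .$$

By (9), every clean call after the first $N$ clean calls of its period produces a proposal within $\xi^4$ of $V^*$. Call such a proposal *accurate*.

Each admission spends at least $\ell$ proposals, so $D\le1+n/\ell=1+\ell/N$. Distinct periods have distinct pool elements as anchors, so there are at most $D$ periods. The first $ND+\lceil\ell\rceil$ clean calls therefore produce at least $\lceil\ell\rceil$ accurate proposals.

If one of these proposals is spent, the vector admitted at that moment is within $3\xi^4$ of $V^*$. If none is spent before the last one is produced, then the last one is admitted itself. In either case the pool acquires a vector as in Lemma 2. Finally,

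$$ND+\lceil\ell\rceil+D\le N+2\ell+2+\ell/N\le4\ell\le m,$$

so at least $D$ further clean calls occur. Lemma 2 proves (10).

Each call requires $O(n)$ operations on tables and vectors and one power computed by repeated squaring. The components can be updated within this cost whenever a vector is appended. This gives the operation count. ■

### C. Clean backups with rounding errors

Theorem 1 uses scales as small as $\xi^{O(n^2/\delta)}$. We next show that the square-root bound does not depend on such precision.

Set $\eta=\xi^{30}$, which also covers all smaller errors. In this method, every query is a random combination of the whole pool. If the pool is $w_0,\dots,w_d$ and the anchor is $w_k$, the agent draws $\alpha_1,\dots,\alpha_d$ independently and uniformly from $[0,1/n]$. It puts $\alpha_0=1-\sum_{i\ge1}\alpha_i$ and

$$\lambda_{t,i}=(1-\xi^4)\mathbf 1\{i=k\}+\xi^4\alpha_i,\qquad x_t=\sum_{i=0}^d\lambda_{t,i}w_i. \tag{13}$$

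This respects the query rule. We pad the probability vector $\lambda_t$ with zeros so that it lies in $\mathbb R^n$.

An *expert* at call $t$ is a subset $E\subseteq\{1,\dots,t-1\}$. It estimates $F(w_i)$ by a table $Z_i^E$. For each $(s,a)$, the vector $(Z_i^E(s,a))_i$ minimizes

$$\Phi_E(z)=\sum_{u\in E}\big(\lambda_u^\top z-Y_u(s,a)\big)^2+\eta^2\|z\|_2^2. \tag{14}$$

Experts carry weights $\omega(E)$, starting from $\omega(\emptyset)=1$. After call $t$, the agent performs the following steps.

- **Agreement:** Let $\mathcal E_t$ be the set of experts with $\|\sum_i\lambda_{t,i}Z_i^E-Y_t\|\le\xi^{14}$. The call is *light* if their total weight is at most $n^{-2}$, and *heavy* otherwise.
- **Light call:** Multiply the weight of every expert in $\mathcal E_t$ by $n$.
- **Heavy call:** Draw $E\in\mathcal E_t$ with probability proportional to its weight, and apply $\operatorname{Step}$ to $(w_i,Z_i^E)_{i\le d}$. Toss a fresh coin with success probability $\sqrt{N/n}$. On success, append the result to the pool.
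- **Branching:** For every $E\subseteq\{1,\dots,t-1\}$, set $\omega(E\cup\{t\})=\omega(E)/n$.

*Theorem 2:* For every MDP and every adversary obeying (6) and (7) with $\eta\le\xi^{30}$, this method satisfies

$$\mathbb P\big\{m\ge17\sqrt{Nn}\ \text{ and the output is not }\epsilon\text{-optimal}\big\}\le\delta. \tag{15}$$

The agent performs $2^n\operatorname{poly}(n)|\mathcal S||\mathcal A|$ arithmetic operations.

*Proof:* The operation count follows because there are at most $2^n$ experts. The total weight is at least 1. A light call adds at most $1/n$ to it, and branching multiplies it by $1+1/n$. It therefore never exceeds $(1+1/n)^{2n}\le e^2$.

*Step 1: At most $6D$ clean calls are light.* Put $M_E=\eta^2I+\sum_{u\in E}\lambda_u\lambda_u^\top$. We follow one sequence of experts, starting with $E_1=\emptyset$. Say that call $t$ is *novel* if it is clean and $\lambda_t^\top M_{E_t}^{-1}\lambda_t>1/\eta$. Set $E_{t+1}=E_t\cup\{t\}$ if $t$ is novel, and $E_{t+1}=E_t$ otherwise.

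By the matrix determinant lemma, a novel call multiplies $\det(M_{E_t}/\eta^2)$ by more than $1/\eta$. All the vectors $\lambda_t$ are supported on the same $D$ coordinates, so this determinant is at most $(1+n/\eta^2)^D\le\eta^{-3D}$. Hence the number $K$ of novel calls is at most $3D$.

Now let $t$ be clean and not novel, and fix $(s,a)$. Let $z^*_i=F(w_i)(s,a)$ for $i\le d$, and $z_i^*=0$ otherwise. All calls in $E_t$ are clean, so $\Phi_{E_t}(z^*)\le2n\eta^2$. The minimizer $\hat z$ of this nonnegative quadratic satisfies

$$(\hat z-z^*)^\top M_{E_t}(\hat z-z^*)=\Phi_{E_t}(z^*)-\Phi_{E_t}(\hat z)\le2n\eta^2 .$$

By the Cauchy–Schwarz inequality, $|\lambda_t^\top(\hat z-z^*)|\le\sqrt{2n\eta}$. Since $\sqrt{2n\eta}+\eta\le\xi^{14}$, we have $E_t\in\mathcal E_t$.

If $L$ clean calls are light and not novel, the final expert in our sequence thus has weight at least $n^{L-K}$. This is at most $e^2<n$, so $L\le K$. At most $K+L\le6D$ clean calls are light.

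*Step 2: Heavy clean calls are decoded accurately.* Condition on the history before the coefficients $\alpha_i$ of call $t$ are drawn. Call an expert *bad* if $\|Z_i^E-F(w_i)\|>\xi^6$ for some $i\le d$. For a bad expert, fix an entry $(s,a)$ at which this happens, and let $\Delta_i=Z_i^E(s,a)-F(w_i)(s,a)$ for $0\le i\le d$. Agreement with any clean answer requires

$$\Big|\sum_i\lambda_{t,i}\Delta_i\Big|\le2\xi^{14}. \tag{16}$$

If $|\Delta_i-\Delta_0|<\xi^6/4$ for all $i$, then all the $\Delta_i$ have the same sign and magnitude above $\xi^6/2$. In that case (16) is impossible. Otherwise, the sum in (16) is an affine function of some $\alpha_i$, $i\ge1$, with slope at least $\xi^{10}/4$ in magnitude. The density of $\alpha_i$ is $n$, so (16) has probability at most $16n\xi^4$.

The expected total weight of the bad experts satisfying (16) is therefore at most $16e^2n\xi^4$. At a heavy call, the agent samples from a set of weight greater than $n^{-2}$. Summing over $t$, the probability that a bad expert is ever drawn at a heavy clean call is at most $16e^2(n\xi)^4\le\delta/3$.

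*Step 3: The pool stays small and makes progress.* At most $n$ coins are tossed, and $n\sqrt{N/n}=\ell$. By the Chernoff bound, $D\le2\ell+1$ except with probability $e^{-\ell/3}\le\delta/3$.

Whether a call is clean and heavy is determined before its coin is tossed. The coins at successive heavy clean calls, extended by fresh coins if necessary, are therefore independent and identically distributed. The first $\lceil2\ell\rceil$ of them have at least $2N$ expected successes. They have at least $N$ successes except with probability $e^{-N/4}\le\delta/3$.

Exclude these three failure events, and assume $m\ge17\ell$. By Lemma 1, each success at a heavy clean call replaces the smallest residual $\rho$ in the pool by a value at most $q\rho+4\xi^6$. Other calls cannot increase it. By Step 1 and (9), the pool contains a vector within $\xi^4$ of $V^*$ after the first $6D+\lceil2\ell\rceil$ clean calls. Since

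$$7D+\lceil2\ell\rceil\le16\ell+8\le17\ell\le m,$$

Lemma 2 applies. ■

The tolerance $\xi^{30}$ allows queries and answers to be rounded to $O(\log(1/\xi))$ bits per entry. The two theorems also remove condition (1).

*Corollary 1:* Let $p\in(0,1]$ and $Q<\infty$ be known. If at least a fraction $p$ of the calls is clean, at times chosen by the adversary, then

$$n=O\left(\frac{1}{p^2(1-q)}\log\frac{2Q}{p(1-q)\epsilon\delta}\right)$$

calls suffice for either method, under its assumption on $\eta$, to return an $\epsilon$-optimal policy with probability at least $1-\delta$. If each call is instead clean independently with probability $p$, the same order suffices with probability at least $1-2\delta$.

*Proof:* Since $N$ depends logarithmically on $n$, some $n$ of the stated order satisfies $pn/2\ge17\sqrt{Nn}$. In the independent model, $m\ge pn/2$ except with probability $e^{-pn/8}\le\delta$. ■

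### D. Necessity of the square root

The adversary in the next theorem presents a succession of false solutions, each supported by about $\sqrt n$ calls. The agent must test most of them by querying close to them. The adversary gives clean answers only to those tests, and the tests reveal almost nothing about the true optimal policy.

*Theorem 3:* There is an absolute constant $n_0$ with the following property. Let $q\in[1/2,1)$, $Q\ge1+100(1-q)$, $\eta=0$, $n\ge n_0$, and $\epsilon=n^{-2}$. Consider any randomized method that makes $n$ calls, with arbitrary real queries and unlimited computation, and returns a deterministic policy. There are an MDP with two actions and at most $2\sqrt n$ states, and an adversary that always leaves at least $\lfloor\sqrt n/2\rfloor$ calls clean, for which the policy fails to be $\epsilon$-optimal with probability at least $1/10$.

*Proof:* Put $m_0=\lfloor\sqrt n/2\rfloor$, $J=2m_0$, and $k=\lceil\log_2(100n)\rceil$. Suppose that the method fails with probability less than $1/10$ against every such MDP and adversary. Its failure probability is then at most $1/10$ when the pair is chosen at random.

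The states are a sink $o$, a goal $g$, markers $1,\dots,J$, and a set $\mathcal K$ of $k$ further states. For large $n$, their number is at most $2\sqrt n$. We use two families of MDPs.

*Decoys.* For a marker $j$ and $h\in\{0,1\}^{\mathcal K}$, let $z_{j,h}$ equal 1 at $j$, equal $h$ on $\mathcal K$, and vanish elsewhere. In the two *twins* $(j,h,\pm)$, every state is absorbing. The rewards are $r(s,a)=(1-q)z_{j,h}(s)$, except that $r(o,2)=\pm2\epsilon(1-q)$. The optimal value function of the minus twin is $z_{j,h}$, and that of the plus twin is larger by $2\epsilon$ at $o$. No policy is $\epsilon$-optimal for both twins.

*Hidden MDPs.* Let $b\in\{0,1\}^{\mathcal K}$ and $\beta\in\mathbb R^{\mathcal K\times J}$. Call $\beta$ *valid* if its entries lie in $[0,1/(2J)]$. In the MDP $(b,\beta)$, the reward is $1-q$ at $g$ and zero elsewhere, and all states outside $\mathcal K$ are absorbing. A state $i\in\mathcal K$ stays in place with probability $q$. Otherwise it moves as follows:

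- Under action 1, it goes to $g$ with probability $b_i/2$, to marker $j$ with probability $\beta_{ij}$, and to $o$ with the remaining probability.
- Under action 2, it goes to $g$ with probability $1/4$ and to $o$ with probability $3/4$.

The values of using these two actions at $i$ are $\frac{q}{1+q}\cdot\frac{b_i}{2}$ and $\frac{q}{1+q}\cdot\frac14$. Thus the optimal value function $V_b^*$ does not depend on $\beta$, distinct vectors $V_b^*$ are at distance at least $1/12$, and each policy is $\epsilon$-optimal for at most one $b$.

*Admissible answers.* In both families, with $\beta$ valid, every transition row puts mass at least $q$ on the current state. Let $F$ and $F'$ be backups from these families, and let $V^*$ belong to $F$. Then $\|F'(V^*)-F(V^*)\|\le4(1-q)$, so

$$\|F'(x)-F(V^*)\|\le q\|x-V^*\|+4(1-q). \tag{17}$$

Hence $F'(x)$ is an admissible attacked answer whenever $\|x-V^*\|\ge1/24$. For two twins, the last term of (17) can be replaced by $4\epsilon(1-q)$, and $\|x-V^*\|\ge\epsilon$ suffices.

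*An experiment.* Fix $b$. Draw $h_1,\dots,h_J$ independently and uniformly, and write $z_j=z_{j,h_j}$. Draw the entries of $\beta$ independently from the Gaussian distribution with mean $\nu=1/(4J)$ and standard deviation $\varsigma=\nu/(10\sqrt{kJ})$. By Chebyshev's inequality, $\beta$ is valid with probability at least $0.99$. For invalid $\beta$, we still define the backup by formula (2).

Divide the first $J^2\le n$ calls into $J$ phases of length $J$. The first query of phase $j$ with $\|x-z_j\|<3\epsilon$, if there is one, is a *hit*. It is answered with the backup of $(b,\beta)$. The other queries of the phase are answered by $(j,h_j,-)$ at odd positions and by $(j,h_j,+)$ at even positions. Calls after the last phase are answered by $(J,h_J,-)$. Let $\mathbb P_b$ be the law of this experiment, and let $H$ be the number of hits.

Given a true MDP, any such script defines an adversary. It follows the script and declares clean the answers taken from the true MDP. It switches permanently to clean answers if the next scripted answer would violate (7) or make $m_0$ clean calls unattainable. No switch occurs on a run in which the script is admissible and uses the true MDP at least $m_0$ times.

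*Step 1: Most phases contain a hit.* Work under $\mathbb P_0$. Let $B_j$ be the event that $\beta$ is valid, phase $j$ has no hit, and every query before phase $j$ has distance at least $1/2$ from $h_j$ on $\mathcal K$. The queries before phase $j$ are independent of $h_j$, so the last requirement fails with probability at most $n2^{-k}\le0.01$.

Modify the script on $B_j$ so that each query after phase $j$ is answered by the twin $(j,h_j,\pm)$ whose optimal value function is nearer. On $B_j$, the modified script is admissible for both twins. Before phase $j$, all queries are at distance at least $1/2$ from both optimal value functions. During phase $j$, they are at distance at least $\epsilon$ from both. Afterwards, each query is at distance at least $\epsilon$ from the optimal value function of the twin that does not answer it.

Each twin also supplies $m_0$ answers in phase $j$. On $B_j$, the method therefore sees the same transcript for both twins and fails for at least one of them. It follows that $\mathbb P_0(B_j)\le0.2$, so phase $j$ has no hit with probability at most $0.22$. Markov's inequality for $J-H$ gives

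$$\mathbb P_0\{H\ge m_0\}\ge0.56. \tag{18}$$

*Step 2: Hits reveal almost nothing about $b$.* Let the *view* consist of the method's random seed, $h_1,\dots,h_J$, and all answers. Condition on the seed and the $h_j$.

At a hit $x$ in phase $j$, only the entries $(i,1)$ with $i\in\mathcal K$ depend on $(b,\beta)$. Up to a known affine transformation, these entries are

$$y_i=b_i\gamma+c^\top(\beta_i-\nu\mathbf 1),\qquad \gamma=\frac{x(g)-x(o)}2,\qquad c_{j'}=x(j')-x(o),$$

where $\beta_i$ is row $i$ of $\beta$. We have $|\gamma|\le3\epsilon$, and $c\in\mathbb R^J$ is within $6\epsilon$ of the $j$th unit vector in every coordinate.

Stack the vectors $c^\top$ of the hits so far, including the current one, into a matrix $C$. Stack the corresponding numbers $\gamma$ into a vector $\Gamma$. The hits belong to distinct phases, so $C$ differs from a matrix with orthonormal rows by at most $6\epsilon J\le1/2$ in Frobenius norm. Thus $\|C^\top\psi\|_2\ge\|\psi\|_2/2$ for every $\psi$. Also $\|\Gamma\|_2^2\le9\epsilon^2J$.

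Choose $\psi$, with last entry 1, so that $C^\top\psi$ is the component of the current $c$ orthogonal to the earlier ones. Each query is determined by the earlier observations. By induction on the hits, conditionally on those observations, the projections of the rows $\beta_i-\nu\mathbf 1$ onto the orthogonal complement of the earlier vectors $c$ remain independent centered isotropic Gaussians with variance $\varsigma^2$.

The current $y_i$ are therefore conditionally independent Gaussians with variance $\varsigma^2\|C^\top\psi\|_2^2$. For the same past observations, their means under $\mathbb P_b$ and $\mathbb P_0$ differ by $b_i\psi^\top\Gamma$. Each contributes a conditional Kullback–Leibler divergence of at most

$$\frac{(\psi^\top\Gamma)^2}{2\varsigma^2\|C^\top\psi\|_2^2}\le\frac{18\epsilon^2J}{\varsigma^2}.$$

There are at most $kJ$ such observations. By the chain rule, the divergence between the two laws of the view is at most

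$$\frac{18kJ^2\epsilon^2}{\varsigma^2}=28800\,k^2J^5\epsilon^2\le28800\,k^2n^{-3/2}. \tag{19}$$

By Pinsker's inequality, their total variation distance is at most $0.01$ for $n\ge n_0$, uniformly in $b$.

*Step 3: The method fails on a hidden MDP.* Let $G_b$ be the event that $H\ge m_0$, every query is at distance at least $1/24$ from $V_b^*$, and the output is not $\epsilon$-optimal for $b$. This event depends only on the view.

For a given view, each query rules out at most one $b$, and so does the output. Averaging over $b$ and using (18), we find $b$ with

$$\mathbb P_0(G_b)\ge0.56-(n+1)2^{-k}\ge0.54 .$$

By Step 2, $\mathbb P_b(G_b\text{ and }\beta\text{ valid})\ge0.52$. On this event, (17) shows that the script is admissible for $(b,\beta)$, at least $m_0$ calls are clean, and the method fails. Some valid $\beta$ therefore gives failure probability above $1/2$, a contradiction. ■

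Fix $q$ and $Q$ in the range of Theorem 3, fix $\delta<1/10$, and take $\epsilon=n^{-2}$. Then $N=O(\log n)$. The least number of clean calls that guarantees success with probability $1-\delta$ thus lies between $\lfloor\sqrt n/2\rfloor$ and $O(\sqrt{n\log n})$. This holds both with exact backups and with the rounding errors of Theorem 2. Every fixed $Q>1$ is in this range once $q$ is close enough to 1.

## IV. Numerical Example

Take $q=0.9$ and $Q=1.5$, the values used in [1]. Condition (1) requires $p>0.793$, regardless of the length of the computation, and the analysis in [1] assumes random attack times. The table gives the clean fractions that suffice under adversarial timing for $\epsilon=\delta=0.01$. Its entries are evaluations of (8), (10), and (15), rounded up. They are not simulation results.

| Calls $n$ | $N$ | Theorem 1 | Theorem 2 |
|---|---|---|---|
| $10^6$ | 1821 | 17.1% | 72.6% |
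| $10^8$ | 2097 | 1.84% | 7.79% |
| $10^{10}$ | 2373 | 0.20% | 0.83% |

The constants have not been optimized. The table describes what is possible in terms of calls. At these sizes, the precision needed by the first method and the running time of the second would be prohibitive.

## V. Conclusion and Future Work

We studied offloaded Bellman backups when the adversary chooses the times of its attacks and is limited only by a known expansion factor. A reliable agent that receives state-action tables can find a near-optimal policy from $O(\sqrt{Nn})$ clean backups among $n$, without any trusted backup and independently of the size of the MDP. In the parameter range of Theorem 3, the exponent $1/2$ of $n$ cannot be improved.

We do not know whether one method can attain this bound with both polynomial running time and logarithmic precision. The factor $\sqrt N$ between the upper and lower bounds is also open. Finally, both methods rely on the backup being affine and on clean answers being very accurate, so servers that return only the maximized value function, or a backup based on a few samples, require further ideas.

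## References

[1] A. Yekkehkhany, H. Feng, and J. Lavaei, "Adversarial attacks on computation of the modified policy iteration method," in *IEEE Conference on Decision and Control*, 2021.

[2] A. Yekkehkhany, H. Feng, D. Ying, and J. Lavaei, "A hitting time analysis for stochastic time-varying functions with applications to adversarial attacks on computation of Markov decision processes," *IEEE Transactions on Automatic Control*, vol. 69, pp. 3615–3630, 2024.

[3] M. Stoyanov and C. Webster, "Numerical analysis of fixed point algorithms in the presence of hardware faults," *SIAM Journal on Scientific Computing*, vol. 37, 2015.

[4] S. Maity and A. Mitra, "Robust Q-learning under corrupted rewards," arXiv:2409.03237, 2024.

[5] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *International Conference on Artificial Intelligence and Statistics*, 2019.

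[6] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653, 2021.

[7] M. Ghaffari and B. Haeupler, "Optimal error rates for interactive coding II: Efficiency and list decoding," in *IEEE Symposium on Foundations of Computer Science*, 2014.

[8] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *ACM Symposium on Theory of Computing*, 2017, pp. 47–60.

[9] H. Akbari Nodehi, P. Moradi, S. Mohajer, and M. A. Maddah-Ali, "VISTA: Decentralized machine learning in adversary dominated environments," arXiv:2605.07841, 2026.

[10] J. Augustine, H. Hillebrandt, M. Kumar, C. Scheideler, and J. Werthmann, "Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers," arXiv:2605.14784, 2026.

[11] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *Journal of Computer and System Sciences*, vol. 47, no. 3, pp. 549–595, 1993.

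[12] T. M. Cover, "Broadcast channels," *IEEE Transactions on Information Theory*, vol. 18, no. 1, pp. 2–14, 1972.

[13] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Conference on Learning Theory*, 2009.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[15] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
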